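# Sufficiency Calibration of Deep Nonlinear Dimension Reduction in Monotone Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks for nonlinear sufficient dimension reduction (SDR) of functional data are trained with criteria of martingale difference divergence form, and their theory bounds the excess risk of this surrogate. We ask whether a small excess risk makes the output nearly sufficient. We answer the question for monotone models, where the response increases stochastically with one arbitrary nonlinear index of the curve.

A characteristic generalized martingale difference divergence kernel on the line behaves in one of two ways. If it is convex, the population solution with one output is sufficient in every monotone model. Otherwise, for each number of outputs, there is a monotone model in which the population solution is constant on 99% of the curves, although the conditional law changes strictly with the index. Bounded kernels, including the Gaussian and Laplace kernels, are of the second kind.

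For convex kernels and their analogues on ordered response spaces, we bound the loss of sufficiency by the excess risk to the power $(\omega-2)/(3\omega-2)$, provided the embedded conditional law has a moment of order $\omega>2$. No eigengap, smoothness or completeness is required. For the kernel $|y-y'|$ the exponent is optimal. It equals $1/3$ for bounded responses and $1/5$ for responses with finite variance.

**Keywords:** Sufficient dimension reduction, martingale difference divergence, calibration inequality, stochastic order, functional data, neural network.

## 1 Introduction

A reduction of a trajectory is useful for regression only if it preserves the conditional law of the response. For a random function $X$ and a response $Y$, nonlinear functional SDR therefore looks for a map $f$ into $\mathbb R^d$ with
$$
Y\perp\!\!\!\perp X\mid f(X). \tag{1}
$$
In practice $f$ is fitted by maximizing a measure of dependence. A guarantee for the fitted objective bears on (1) only if near-optimality for that objective forces near-sufficiency.

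Inverse regression goes back to Li (1991). Lee, Li and Chiaromonte (2013) formulated its nonlinear version through the central $\sigma$-field, and Li and Song (2017) extended it to curves. Exhaustiveness results in this line concern the whole range of a regression operator and use a completeness assumption; see also Choi, Tang and Li (2026). Tang and Li (2026) take another route to sufficiency, fitting a decoder together with the reduction.

Dependence-based networks need no decoder. GMDD-Net (Chen et al., 2024) uses the generalized martingale difference divergence (GMDD; Li et al., 2023), an extension of the martingale difference divergence (MDD; Shao and Zhang, 2014). FCCov-Net (Yuan, Wang and Yu, 2026) uses the Fréchet cumulative covariance (FCCov). Chen, Fan and Yu (2026) combine both with encoders for discretely observed curves. These papers show that the population solution is *unbiased*, that is, measurable with respect to the central $\sigma$-field. They also bound the excess risk, or the distance to that solution under an eigengap. Unbiasedness does not imply (1), however. The solution retains $d$ eigenfunctions of an operator whose rank is usually infinite, even in a linear model.

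We study this missing step in monotone models, which include additive-noise regression with an arbitrary regression functional. Our first result identifies the GMDD kernels for which a fixed number of outputs is always sufficient in such models. Among characteristic kernels on the line they are exactly the convex ones, and then one output is enough. In particular, no characteristic GMDD kernel that is bounded on $\mathbb R^q$, as assumed in the generalization analysis of Chen, Fan and Yu (2026), has this property. For a real response, applying MDD after a bounded increasing transformation gives both boundedness and sufficiency.

Our main result is quantitative. For a response in $[0,1]$ and the MDD criterion, every monotone model and every square-integrable $f$ satisfy
$$
E\int_0^1\{P(Y\le y\mid X)-P(Y\le y\mid f(X))\}^2dy\ \le\ C\,\{\text{excess risk of }f\}^{1/3}, \tag{2}
$$
where $C$ is an absolute constant. The exponent cannot be increased. We also find the optimal exponent under each moment condition.

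Inequality (2) plays the role that the calibration inequalities of Zhang (2004) and Bartlett, Jordan and McAuliffe (2006) play in classification. We know of no earlier one for these SDR objectives. That positivity can make a leading eigenvector monotone is familiar from correspondence analysis (Schriever, 1983) and seriation (Atkins, Boman and Hendrickson, 1998), and our proof starts from the Perron–Frobenius argument for cones in Hilbert space (Faris, 1972). The main work is to make that argument stable without a spectral gap.

Section 2 introduces monotone models, and Section 3 describes the objectives. Section 4 determines which criteria yield sufficient predictors. Section 5 gives the calibration inequality, its optimality and a consequence for discretely observed curves. Section 6 concludes. All proofs are in the Appendix.

We write $\|V\|_p$ for the $L_p$ norm of a real or Hilbert-valued random variable, and $\rho(u)=\min(u,1-u)$. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$ hold. All $\sigma$-fields are taken modulo null sets.

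## 2 Functional nonlinear SDR in monotone models

Let $X$ be a random element of $L_2([0,1])$ with a nonatomic law. Let $Y$ take values in a Polish space $H_Y$ with a closed partial order $\preceq$. On $\mathbb R^q$ we use the coordinatewise order.

**Definition 1.** A *score* is a square-integrable random vector $Z=f(X,\zeta)$, where $\zeta$ is independent of $(X,Y)$. It is *sufficient* if $Y\perp\!\!\!\perp X\mid Z$. The *central $\sigma$-field* $\mathcal G_{Y\mid X}$ is generated by the conditional law of $Y$ given $X$.

The variable $\zeta$ may contain observation times and measurement errors. Scores thus include the output of an encoder and a network applied to noisy measurements of $X$.

A family of laws $(P_t)$ on $H_Y$, indexed by a subset of $\mathbb R$, is *monotone* if $\int g\,dP_t$ is nondecreasing in $t$ for every bounded measurable nondecreasing $g$. Equivalently, for $s<t$ there are $Y_s\sim P_s$ and $Y_t\sim P_t$ with $Y_s\preceq Y_t$ almost surely (Kamae, Krengel and O'Brien, 1977).

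**Definition 2.** The pair $(X,Y)$ follows a *monotone model* if $Y\mid X\sim P_T$ for a real measurable index $T=T(X)$ and a monotone family $(P_t)$.

The index need not be linear or continuous. Examples are $Y=T(X)+\epsilon$ with independent noise, monotone transformations of this model, proportional hazards models, one-parameter natural exponential families, and all binary regressions.

## 3 MDD-form objectives

### 3.1 GMDD-Net and FCCov-Net

Let $\psi$ be a measurable map from $H_Y$ to a separable Hilbert space $\mathcal V$. Throughout, we consider only models with $E\|\psi(Y)\|^2<\infty$. For a $d$-dimensional score define
$$
D(Z)=\sum_{j=1}^d\|\mathrm{cov}\{Z_j,\psi(Y)\}\|^2,\qquad
\mathcal E(Z)=-D(Z)+\eta\|\mathrm{var}(Z)-I_d\|_F^2,\quad\eta>0.
$$
This is the population version of the training objectives of Chen, Fan and Yu (2026, Section 3).

GMDD on $\mathbb R^q$ has kernel $\kappa(y,y')=\varphi(y-y')$, where $\varphi(y)=\int(1-\cos s^\top y)\,\Pi(ds)$ for a Lévy measure $\Pi$. It corresponds to $\psi(y)=(\cos s^\top y-1,\ \sin s^\top y)\in L_2(\Pi;\mathbb R^2)$, so that
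$$
\|\psi(y)-\psi(y')\|^2=2\kappa(y,y').
$$
We call the kernel *characteristic* if the features of distinct points are affinely independent. This holds whenever GMDD vanishes only under conditional mean independence. MDD is the case $\kappa(y,y')=|y-y'|$.

For FCCov, $\psi(y)$ is an indicator function of $(\bar v,\tilde v)$ in $L_2(P_Y\otimes P_Y)$. Two versions appear in print:

- the *ball version* $\mathbb 1\{d_Y(y,\tilde v)<d_Y(\bar v,\tilde v)\}$ of Yuan, Wang and Yu (2026);
- the *half-space version* $\mathbb 1\{d_Y(y,\bar v)<d_Y(y,\tilde v)\}$ displayed by Chen, Fan and Yu (2026).

We will see that they behave differently.

### 3.2 Excess risk and sufficiency defect

An *oracle* is a minimizer of $\mathcal E\{f(X)\}$ over $f\in L_2(P_X)^d$. The *excess risk* of a score is
$$
R(Z)=\mathcal E(Z)-\min_f\mathcal E\{f(X)\}.
$$
Put $m=E\{\psi(Y)\mid X\}-E\psi(Y)$ and $\Sigma=E(m\otimes m)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros if necessary, with eigenvectors $v_j$. The next lemma is a standard Rayleigh–Ritz calculation. Yuan, Wang and Yu (2026) give the corresponding description of the oracle.

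**Lemma 1.** *Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of the quadratic form $D$, relative to the variance, on the span of the centered components of $Z$, padded with zeros. Then $\gamma_j\le\mu_j$ and*
$$
R(Z)\ \ge\ \sum_{j=1}^d(\mu_j-\gamma_j)\Big(1+\frac{\mu_j+\gamma_j}{4\eta}\Big). \tag{3}
$$
*If $\mathrm{var}(Z)$ is nonsingular, equality holds after an invertible linear transformation of $Z$. If $\mu_d>\mu_{d+1}$, the centered components of every oracle span the same space as $\langle m,v_1\rangle,\dots,\langle m,v_d\rangle$.*

We measure the information that a score loses by its *sufficiency defect*
$$
\Delta(Z)=E\|m-E(m\mid Z)\|^2=E\big\|E\{\psi(Y)\mid X\}-E\{\psi(Y)\mid Z\}\big\|^2 .
$$
For MDD on the line,
$$
\Delta(Z)=2E\int\{P(Y\le y\mid X)-P(Y\le y\mid Z)\}^2dy .
$$

The defect allows arbitrarily irregular decoders, so we also use a stricter quantity. In a monotone model let
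$$
\Delta^\uparrow(Z)=\inf_{w,Q}E\Big\|\int\psi\,dP_T-\int\psi\,dQ_{w^\top Z}\Big\|^2,
$$
where $w\in\mathbb R^d$ and $(Q_z)$ ranges over monotone families defined at almost every value of $w^\top Z$. Clearly $\Delta\le\Delta^\uparrow$.

Linear projection and (3) give $\Delta(Z)\le R(Z)+\sum_{j>d}\mu_j$ in any model. The spectral tail does not decrease with the sample size, and the question is whether it can be removed.

## 4 Two kinds of criteria and their sufficiency results

An *increment* is a vector $\psi(y')-\psi(y)$ with $y\preceq y'$.

**Definition 3.** The criterion is *supermodular* if any two increments have a nonnegative inner product.

### 4.1 Supermodular criteria

**Theorem 1.** *Consider a monotone model and a supermodular criterion with $\psi$ one-to-one on the support of $Y$. For every $d\ge1$, every oracle is sufficient. Unless $X$ and $Y$ are independent, the oracle with $d=1$ generates $\mathcal G_{Y\mid X}$.*

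The first eigenvalue need not dominate the spectrum. If $Y=T$ is uniform on $[0,1]$, the MDD operator $\Sigma$ is twice the Brownian bridge covariance, so $\mu_j=2/(\pi j)^2$. Twelve eigenvalues are needed to reach 95% of the trace, yet the first eigenfunction, $\cos(\pi T)$, is sufficient.

### 4.2 Criteria that are not supermodular

In the next theorem the marginal law of $Y$ is fixed, so $\psi$ may depend on it.

**Theorem 2.** *Let $d\ge1$ and let $Q$ be a finitely supported law on $H_Y$. Suppose that the increments between atoms of $Q$ span a space of dimension at least $d+2$, and that two of them have a negative inner product. Let $T=T(X)$ have a continuous distribution, and let $0<\delta<1$. Then there is a monotone model with index $T$ and $Y\sim Q$ such that*

1. *$\mathcal G_{Y\mid X}=\sigma(T)$;*
2. *every oracle with $d$ outputs is a bounded smooth Lipschitz function of $T$ that is constant on an event of probability at least $1-\delta$.*

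*In particular, no oracle is sufficient.*

The index may be a continuous linear functional, in which case the oracle is Lipschitz in the curve. Regularity of the oracle therefore does not prevent the failure. Together, the two theorems classify the GMDD kernels.

**Corollary 1.** *For a characteristic GMDD kernel on $\mathbb R^q$, the following are equivalent.*

- *(a) $\varphi(x+a+b)-\varphi(x+a)-\varphi(x+b)+\varphi(x)\ge0$ for all $x$ and all $a,b\succeq0$. For $q=1$, this says that $\varphi$ is convex.*
- *(b) In every monotone model, every oracle with one output is sufficient.*
- *(c) For some $d$, every monotone model has a sufficient oracle with $d$ outputs.*

The usual criteria divide as follows.

| Response | Criterion | Outputs needed over all monotone models |
|---|---|---|
| real | $\lvert y-y'\rvert^\beta$, $1\le\beta<2$, including MDD | 1 |
| real | cumulative covariance (Zhou et al., 2020); half-space FCCov | 1 |
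| real | Gaussian, Laplace, or $\lvert y-y'\rvert^\beta$ with $0<\beta<1$ | no finite bound |
| real | ball FCCov | no finite bound |
| $\mathbb R^q$ | any bounded characteristic GMDD kernel | no finite bound |
| $\mathbb R^q$, $q\ge2$ | any rotation-invariant characteristic GMDD kernel | no finite bound |

Supermodular criteria are easy to construct on other ordered spaces. Any mixture of kernels $|g(y)-g(y')|$ with nondecreasing real $g$ is supermodular. This covers the $\ell_1$ distance on $\mathbb R^q$ and the 1-Wasserstein distance between univariate distributions under the stochastic order.

The information lost by the common bounded kernels can be almost total.

**Proposition 1.** *Let $\kappa(y,y')=1-K(y-y')$ be a GMDD kernel on the line with $K(y)\to0$ as $|y|\to\infty$. Then $\Delta\le1$ always. For every $d$ and $0<\delta<1$, there is a sequence of monotone models and $d$-dimensional scores along which $R\to0$, $\mu_d$ stays bounded away from zero, and $\liminf\Delta\ge1-\delta$.*

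## 5 Calibration analysis

### 5.1 An inequality without an eigengap

A trained network is only an approximate minimizer, so Theorem 1 needs a stable version. For $2<\omega\le\infty$ put
$$
\theta=\frac{\omega-2}{3\omega-2},\qquad\text{with }\theta=\tfrac13\text{ when }\omega=\infty .
$$

**Theorem 3.** *Consider a monotone model and a supermodular criterion with $M=\|m\|_\omega<\infty$. For every $d\ge1$, every $\eta>0$ and every $d$-dimensional score $Z$,*
$$
\Delta(Z)\le\Delta^\uparrow(Z)\le C_\omega\,M^{2(1-\theta)}R(Z)^\theta ,
$$
*where $C_\omega$ depends only on $\omega$.*

For MDD on the line, $M^2\le8\|Y-c\|_{\omega/2}$ for every constant $c$. A bounded response therefore gives (2), and a response with finite variance gives the exponent $1/5$.

The proof ranks the curves by the best linear combination of the outputs and compares this ranking with the one given by $T$. The shortfall $\mu_1-\gamma_1$ splits into three nonnegative terms, displayed in (6) below. The first measures the distance from the score to a linear function of $m$. The second measures how far that function is from monotone. The third measures how far its monotone version is from a leading eigenfunction. A monotone near-eigenfunction must increase wherever the conditional law changes, by an amount that degenerates only at extreme ranks. Balancing central against extreme ranks produces $\theta$.

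### 5.2 Optimality

**Theorem 4.** *Take MDD on the line, and fix $d\ge1$, $\eta>0$ and $2<\omega\le\infty$. There are monotone models and $d$-dimensional scores $Z_p$ such that, as $p\downarrow0$,*
$$
M\asymp1,\qquad\|Y\|_{\omega/2}\asymp1,\qquad R(Z_p)\lesssim p^{3-2/\omega},\qquad\Delta(Z_p)\asymp p^{1-2/\omega}.
$$
*Hence Theorem 3 fails for every exponent larger than $\theta$. If $X$ is Gaussian with more than $r\ge1$ positive covariance eigenvalues, $Z_p$ can be taken to minimize $\mathcal E$ among all functions of the first $r$ principal component scores.*

The worst case can thus come from encoder truncation alone, with exact optimization and unlimited data.

### 5.3 Discretely observed curves

Because Theorem 3 supplies a monotone decoder, the conditional law can be estimated from the network output without a smoothing parameter. We use isotonic distributional regression (Henzi, Ziegel and Gneiting, 2021). Henzi, Kleger and Ziegel (2023) proposed applying it to an estimated index.

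Let $Y\in[0,1]$, and fit any one-output rule on a training sample. Let $Z$ be its score for a new curve, computed from the curve or from noisy measurements of it. Let $R$ be the MDD excess risk of $Z$, given the training sample. From $n$ further independent copies $(Z_i,Y_i)$, choose $\widehat F$ to minimize
$$
\sum_{i=1}^n\int_0^1\{F(y\mid Z_i)-\mathbb 1(Y_i\le y)\}^2dy
$$
over conditional distribution functions on $[0,1]$ that are stochastically monotone in $z$, in either direction.

**Corollary 2.** *In every monotone model, with an absolute constant $C$,*
$$
E\int_0^1\{\widehat F(y\mid Z)-P(Y\le y\mid X)\}^2dy\le C\{(ER)^{1/3}+n^{-1/2}\}.
$$

Any excess-risk bound can be inserted here. For scores evaluated on whole curves, this includes Theorems 6–9 of Chen, Fan and Yu (2026) whenever their assumptions hold. An unbounded real response can first be mapped into $[0,1]$ by a strictly increasing function. This preserves both monotonicity and the central $\sigma$-field, and it makes the MDD kernel bounded.

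## 6 Conclusion

In monotone models, the response kernel decides whether an MDD-form objective delivers a sufficient predictor. Among characteristic GMDD kernels on the line, convex kernels need one output, and the others admit no bound on the number of outputs. Under a moment condition, supermodular criteria also turn excess risk into a bound on lost information, with an exponent that is optimal for MDD.

The positive results concern a single nonlinear index. For $Y=g(X)+\epsilon$ in $\mathbb R^q$ with independent noise and integrable $Y$, they can be applied to each response coordinate separately, which gives $q$ jointly sufficient outputs. We have not treated general multi-index models, or determined the best exponent for supermodular criteria other than MDD.

## Appendix: Proofs

### A.1 Proof of Lemma 1

For a centered scalar score let $SZ=E(Zm)$. Then $D(Z)=\|SZ\|^2$ and $SS^*=\Sigma$. The nonzero eigenvalues of $S^*S$ are therefore the nonzero $\mu_j$, with eigenfunctions $\langle m,v_j\rangle$. The min–max principle gives $\gamma_j\le\mu_j$.

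Center $Z$, and put $V=\mathrm{var}(Z)$ and $G=V^{-1/2}(\langle SZ_i,SZ_j\rangle)_{ij}V^{-1/2}$, using the pseudoinverse if necessary. The matrix $G$ has eigenvalues $\gamma_j$, and $D(Z)=\mathrm{tr}(VG)$. Completing the square,
$$
\mathcal E(Z)=\eta\Big\|V-I_d-\frac G{2\eta}\Big\|_F^2-\sum_{j=1}^d\Big(\gamma_j+\frac{\gamma_j^2}{4\eta}\Big).
$$
If $V$ is nonsingular, the first term vanishes for $(I_d+G/2\eta)^{1/2}V^{-1/2}Z$. Since $L_2(P_X)$ is infinite-dimensional, it contains $d$ orthonormal centered functions with $\gamma_j=\mu_j$. Thus $\min\mathcal E=-\sum_{j\le d}(\mu_j+\mu_j^2/4\eta)$, which gives (3) and the equality statement. An oracle has $\gamma_j=\mu_j$ for all $j\le d$. When $\mu_d>\mu_{d+1}$, only the leading eigenspace has this property. ∎

### A.2 Two lemmas on monotone models

Let $U$ be the rank of $T$, with ties broken by independent randomization. Then $U$ is uniform and $T=t(U)$, where $t(\cdot)$ is the quantile function of $T$. Write $m=m(U)$, with
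$$
m(u)=\int\psi\,dP_{t(u)}-E\psi(Y).
$$
This is defined on a set $J\subset(0,1)$ of full measure, which we take symmetric about $1/2$. All ranks below lie in $J$, and we identify a function $h$ on $J$ with the variable $h(U)$.

Call $m(u')-m(u)$, for $u\le u'$, a *chord*. By the ordered coupling, a chord is the mean of a random increment. Taking independent couplings shows that, for a supermodular criterion,
$$
\text{any two chords have a nonnegative inner product.} \tag{4}
$$

**Lemma 2.** *Let $a$ and $h$ be centered, square-integrable and nondecreasing on $J$. For $u<u'$,*
$$
E(ah)\ge\tfrac14\|a\|_1\|h\|_1,\qquad
E(ah)\ge\tfrac12\|a\|_1\min\{\rho(u),\rho(u')\}\,\{h(u')-h(u)\}.
$$

*Proof.* The function $w(x)=\int_x^1a$ is concave, vanishes at $0$ and $1$, and has maximum $\|a\|_1/2$. Hence $w\ge\|a\|_1\rho/2$. With $x_z=P\{h(U)\le z\}$, Fubini's theorem gives
$$
E(ah)=\int_{\mathbb R}w(x_z)\,dz\ge\tfrac12\|a\|_1\int_{\mathbb R}\rho(x_z)\,dz .
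$$
The last integral equals $E|h-\mathrm{median}(h)|$, which is at least $\|h\|_1/2$. This proves the first bound. For the second, note that $x_z\in[u,u']$ whenever $h(u)\le z<h(u')$. ∎

For a scalar score $Z$, let $U'$ be its rank, again with independent tie-breaking. Put
$$
L=\|m(U)-m(U')\|^2,\qquad\rho_*=\min\{\rho(U),\rho(U')\}.
$$
Both ranks are uniform, so $\rho_*$ has a density bounded by $4$. The family $Q_z=E(P_{t(U')}\mid Z=z)$ is monotone, and $U'$ is independent of $T$ given $Z$. Jensen's inequality therefore gives
$$
\Delta^\uparrow(Z)\le EL. \tag{5}
$$

**Lemma 3.** *Assume (4). Let $Z$ be a centered scalar score with variance one and $\gamma=D(Z)>0$. Put $\mu=\mu_1$ and $\varepsilon=\mu-\gamma$. There is a unit vector $\bar v$ such that $\bar a=\langle m,\bar v\rangle$ has variance at least $\gamma$ and the following holds. After replacing $Z$ by $-Z$ if necessary, with $\Lambda=\|\bar a\|_1$,*
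$$
E\{L\,\mathbb 1(\rho_*>p)\}\le\frac{16\mu}{\Lambda}\Big(\sqrt{\frac\varepsilon p}+\frac{\varepsilon}{\Lambda p}\Big)\qquad\text{for all }p>0.
$$

*Proof.* **Step 1: splitting the shortfall.** Let $v=SZ/\sqrt\gamma$ and $a=\langle m,v\rangle$. Then $\|v\|=1$ and $E(aZ)=\sqrt\gamma$, so $\|a-\sqrt\gamma Z\|_2^2=\mathrm{var}(a)-\gamma$.

Let $v_+$ be the projection of $v$ onto the closed convex cone generated by the chords, and let $v_-=v_+-v$. By the characterization of projections onto cones (Moreau, 1962), $v_-$ is orthogonal to $v_+$ and has a nonnegative inner product with every chord. By (4), $v_+$ also has a nonnegative inner product with every chord. Thus both $a_\pm=\langle m,v_\pm\rangle$ are nondecreasing, and $a=a_+-a_-$.

Put $\bar v=v_++v_-$. This is a unit vector, and $\bar a=a_++a_-$. We obtain
$$
\varepsilon=\|a-\sqrt\gamma Z\|_2^2+4E(a_+a_-)+\{\mu-\mathrm{var}(\bar a)\}. \tag{6}
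$$
All three terms are nonnegative, so each is at most $\varepsilon$. In particular $\mathrm{var}(\bar a)\ge\gamma$.

Lemma 2 now gives $\|a_+\|_1\|a_-\|_1\le\varepsilon$. The larger of these two norms is at least $\Lambda/2$. Changing the signs of $Z$ and $v$ and exchanging the labels $\pm$ if necessary, we have
$$
\|a_-\|_1\le2\varepsilon/\Lambda. \tag{7}
$$

**Step 2: a function that separates conditional laws.** Let $b=\langle m,\Sigma\bar v\rangle/\mu$. Since $x(1-x/\mu)^2\le\mu-x$ on $[0,\mu]$,
$$
\|b-\bar a\|_2^2=\langle\bar v,\Sigma(I-\Sigma/\mu)^2\bar v\rangle\le\mu-\mathrm{var}(\bar a)\le\varepsilon. \tag{8}
$$
For $u<u'$ let $c=m(u')-m(u)$ and $h=\langle m,c\rangle$. By (4), $h$ is nondecreasing, and $h(u')-h(u)=\|c\|^2$. Lemma 2 gives
$$
b(u')-b(u)=\frac{E(\bar ah)}\mu\ge\frac{\Lambda}{2\mu}\min\{\rho(u),\rho(u')\}\,\|c\|^2 .
$$
Hence $b$ is nondecreasing, and
$$
L\le\frac{2\mu}{\Lambda\rho_*}\,|b(U)-b(U')|. \tag{9}
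$$

**Step 3: comparing the ranks.** Write $b(U)=\sqrt\gamma Z+W_2+W_1$, where
$$
W_2=(a-\sqrt\gamma Z)+(b-\bar a),\qquad W_1=2a_- .
$$
By (6)–(8), $\|W_2\|_2\le2\sqrt\varepsilon$ and $\|W_1\|_1\le4\varepsilon/\Lambda$.

Let $q_0$ and $q_1$ be the quantile functions of $\sqrt\gamma Z$ and $\sqrt\gamma Z+W_2$. The quantile function of $b(U)$ is $b$ almost everywhere. Passing to quantile functions does not increase $L_1$ or $L_2$ distances, so $\|q_0-q_1\|_2\le\|W_2\|_2$ and $\|q_1-b\|_1\le\|W_1\|_1$. Since $\sqrt\gamma Z=q_0(U')$,
$$
b(U)-b(U')=\{W_2+(q_0-q_1)(U')\}+\{W_1+(q_1-b)(U')\}.
$$
The first brace has $L_2$ norm at most $4\sqrt\varepsilon$. The second has $L_1$ norm at most $8\varepsilon/\Lambda$.

Insert this in (9) and integrate over $\{\rho_*>p\}$. For the first brace, use Cauchy–Schwarz and $E\{\rho_*^{-2}\mathbb 1(\rho_*>p)\}\le4/p$. For the second, use $\rho_*^{-1}\le1/p$. This gives the stated bound. ∎

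### A.3 Proof of Theorem 1

We first show that $\Delta(Z)=0$ implies sufficiency. Suppose $\int\psi\,dP_s=\int\psi\,dP_t$ with $s<t$. Take an ordered coupling, put $g=\psi(Y_t)-\psi(Y_s)$, and let $g'$ be an independent copy. Then $E\langle g,g'\rangle=0$, and the integrand is nonnegative.

If $g$ were nonzero with positive probability, it would charge arbitrarily small balls around some nonzero vector. Then $\langle g,g'\rangle$ would be positive with positive probability, a contradiction. Hence $g=0$. Injectivity gives $P_s=P_t$, once we discard the null set of indices whose laws are not carried by the support of $Y$.

Now let $T$ and $T'$ be conditionally independent copies given $Z$. If $\Delta(Z)=0$, they give the same value of $m$, so $P_T=P_{T'}$ almost surely. Thus $P_T$ is $\sigma(Z)$-measurable, and $Z$ is sufficient.

If $\mu_1=0$, this applies to every score, including a constant, so $X$ and $Y$ are independent. If $\mu_1>0$, Lemma 1 shows that some standardized linear combination of an oracle has $\gamma=\mu_1$. Lemma 3 with $\varepsilon=0$ gives $L=0$ almost surely, and (5) gives $\Delta=0$. For $d=1$ the oracle is an affine function of $m$, so it is also $\mathcal G_{Y\mid X}$-measurable. ∎

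### A.4 Proof of Theorem 2

Choose $z$ with $P(T\le z)=1-\delta$, and choose $d$ disjoint bounded intervals of positive probability above $z$. For $1\le l\le d$, let $g_l$ be a smooth function that increases strictly from $0$ to $1$ on the $l$th interval and is constant on either side. Let $g_0=\arctan$. The covariance matrix $B$ of $(g_0(T),\dots,g_d(T))$ is nonsingular.

Let $\mathcal C$ be the convex cone generated by the increments between atoms of $Q$. Take increments $c,c'$ with $\langle c,c'\rangle<0$. Every real number is the inner product of $c$ with a nonnegative multiple of either $c$ or $c'$.

Choose $d$ increments that are linearly independent modulo $\mathrm{span}(c,c')$. Adding such multiples to them gives $x_1,\dots,x_d\in\mathcal C$ orthogonal to $c$. Choose also such multiples $k_l$ with
$$
\langle k_l,c\rangle=\|c\|^2(B^{-1})_{l0}/(B^{-1})_{00},\qquad1\le l\le d.
$$
For $\tau>0$ put $c_0=\tau c$ and $c_l=x_l+\tau k_l$. These vectors lie in $\mathcal C$ and are linearly independent. They satisfy
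$$
\langle c_l,c_0\rangle=\nu\,(B^{-1})_{l0}\quad(0\le l\le d),\qquad\nu=\tau^2\|c\|^2/(B^{-1})_{00}.
$$
Therefore $\Sigma_\tau=\sum_{i,l}B_{il}\,c_i\otimes c_l$ has rank $d+1$, and $\Sigma_\tau c_0=\nu c_0$. As $\tau\to0$, we have $\nu\to0$, while $\Sigma_\tau$ converges to an operator of rank $d$. Fix $\tau$ so small that the other $d$ nonzero eigenvalues exceed $\nu$. Their eigenvectors are orthogonal to $c_0$.

Write $c_l=\int\psi\,d\pi_l$, where $\pi_l$ is a nonnegative combination of measures $\delta_{y'}-\delta_y$ with $y\preceq y'$ atoms of $Q$. For small $s>0$,
$$
P_t=Q+s\sum_{l=0}^d\{g_l(t)-Eg_l(T)\}\pi_l
$$
is a monotone family of probability measures, and $Y\sim Q$. Here $m=s\sum_l\{g_l(T)-Eg_l(T)\}c_l$ and $\Sigma=s^2\Sigma_\tau$.

The vector $m$ determines $g_0(T)$, which proves part 1. By Lemma 1, every oracle is an affine function of $g_1(T),\dots,g_d(T)$ alone. It is therefore constant on $\{T\le z\}$, which proves part 2. ∎

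### A.5 Proof of Corollary 1 and the table

With $x=y-y'-b$,
$$
\langle\psi(y+a)-\psi(y),\ \psi(y'+b)-\psi(y')\rangle=\varphi(x+a+b)-\varphi(x+a)-\varphi(x+b)+\varphi(x).
$$
So (a) is supermodularity. For a continuous function on the line it is equivalent to convexity. Theorem 1 gives (a)⇒(b), and (b)⇒(c) is immediate. If (a) fails, let $Q$ charge the points of a violation together with a chain of $d+3$ distinct points. Affine independence supplies the dimension condition of Theorem 2, so (c) fails.

A bounded $\varphi$ cannot satisfy (a), because it would be convex and hence constant along each coordinate axis. For a rotation-invariant $\varphi$ with $q\ge2$, take $x=0$ and take $a,b$ of equal length along two axes. Then (a) gives $\varphi(\sqrt2y)\ge2\varphi(y)$, and so $\varphi(2y)\ge4\varphi(y)$. This forces equality in the triangle inequality for $\psi(0),\psi(y),\psi(2y)$, contradicting affine independence.

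For cumulative covariance, $\psi(y)=\mathbb 1(y<\tilde v)$. For it and for half-space FCCov on the line, each coordinate of $\psi$ is monotone in $y$. Products of increments are therefore pointwise nonnegative. Both maps are one-to-one on the support of $Y$, with one exception: cumulative covariance may identify the endpoints of a gap whose right endpoint is not an atom. There are countably many such right endpoints, and they have probability zero. Removing them from the support leaves the proof of Theorem 1 unchanged.

For ball FCCov, let $Q$ be uniform on $\{1,\dots,k\}$, with $k\ge d+3$ odd. Singletons are balls, so the increments span dimension $k-1$. A ball that contains exactly one of $1,2$ and exactly one of $k-1,k$ must be $\{2,\dots,k-1\}$. This ball occurs, with center $(k+1)/2$. Hence $\langle\psi(2)-\psi(1),\psi(k)-\psi(k-1)\rangle<0$, and Theorem 2 applies. ∎

### A.6 Proof of Proposition 1

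Since $\varphi=1-K$ is bounded and tends to one at infinity, its Lévy measure has mass one, and $K$ is positive definite. Thus $\Delta\le E\kappa(Y,\widetilde Y)\le1$, where $\widetilde Y$ is an independent copy of $Y$.

Let $T$ take $d$ heavy values, each of probability $\delta/(2d)$, and $k$ light values, each of probability $w=(1-\delta/2)/k$. Choose $k$ so that $w<\delta/(2d)$ and $(1-\delta/2)(1-1/k)\ge1-\delta$. Put $Y=sT$ and let $s\to\infty$. For centered $h$,
$$
D\{h(T)\}\to\sum_tP(T=t)^2h(t)^2 .
$$
The centered functions supported on the light values form an eigenspace of the limit, with eigenvalue $w$. Its orthogonal complement consists of the centered functions that are constant on the light values. This complement has dimension $d$, and its eigenvalues are at least $w$.

By Lemma 1 and continuity of eigenvalues, suitably scaled scores spanning the complement have $R\to0$, and $\liminf\mu_d\ge w$. Their defect tends to $(1-\delta/2)(1-1/k)$. ∎

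### A.7 Proof of Theorem 3

Put $\mu=\mu_1$ and $\varepsilon=\mu-\gamma_1$. By (3), $\varepsilon\le R(Z)$. Replace $Z$ by a standardized linear combination attaining $\gamma_1$, or by zero if $Z$ is constant. In view of (5), it suffices to show that
$$
EL\lesssim M^{2(1-\theta)}\varepsilon^\theta
$$
for one of the two signs of $Z$. Constants depend only on $\omega$. The case $\mu=0$ is trivial. Both sides scale in the same way with $\psi$, so assume $M=1$. Then $0<\mu\le1$.

Let $\beta=1/(\omega-2)$, with $\beta=0$ if $\omega=\infty$. Then
$$
\theta=\frac1{3+4\beta},\qquad(1+2\beta)(1-2/\omega)=1.
$$

**Extreme ranks.** For $x<1/2$ put $\ell(x)=\|m(1-x)-m(x)\|^2$. By (4), $L\le\ell(\rho_*)$. The projection of $m$ onto the direction of this chord is nondecreasing, and it rises by $\sqrt{\ell(x)}$ between $x$ and $1-x$. Its absolute value is therefore at least $\sqrt{\ell(x)}/2$ with probability at least $x$. Its variance is at most $\mu$, and its $L_\omega$ norm is at most one. Hence
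$$
\ell(x)\le4\min(x^{-2/\omega},\ \mu/x).
$$
Integrating, and splitting at $x=\mu^{1+2\beta}$ for the second bound,
$$
E\{L\,\mathbb 1(\rho_*\le p)\}\lesssim\min\Big\{p^{1-2/\omega},\ \mu\Big(1+\log_+\frac p{\mu^{1+2\beta}}\Big)\Big\}. \tag{10}
$$
If $\varepsilon>\mu/2$, take $p=1/2$. Then $EL\lesssim\mu\{1+\log(1/\mu)\}\lesssim\mu^\theta\lesssim\varepsilon^\theta$, as required.

**Central ranks.** Suppose $\varepsilon\le\mu/2$, and apply Lemma 3. Since $\|\bar a\|_\omega\le1$, Hölder's inequality gives
$$
\Lambda\ge\{\mathrm{var}(\bar a)\}^{1+\beta}\ge(\mu/2)^{1+\beta}.
$$
Consequently
$$
E\{L\,\mathbb 1(\rho_*>p)\}\lesssim\mu^{-\beta}\sqrt{\varepsilon/p}+\mu^{-1-2\beta}\varepsilon/p. \tag{11}
$$

**Choice of $p$.** If $\varepsilon=0$, let $p\downarrow0$. Otherwise put
$$
\delta=\varepsilon^\theta,\qquad H=\max(1,\delta/\mu),\qquad p=(H\delta)^{1+2\beta}.
$$
Because $1/\mu\le H/\delta$ and $\varepsilon=\delta^{3+4\beta}$, the two terms in (11) are at most $H^{-1/2}\delta$ and $\delta$.

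If $H=1$, the first bound in (10) equals $\delta$. If $H>1$, the second bound equals $(\delta/H)\{1+(2+4\beta)\log H\}\lesssim\delta$. Adding (10) and (11) gives $EL\lesssim\delta$. ∎

### A.8 Proof of Theorem 4

Constants may depend on $d$, $\eta$ and $\omega$. Let $T$ take each of the values $0,\dots,d-1$ and $d+1$ with probability $p$, and the value $d$ otherwise. Put $\ell=p^{-2/\omega}$ and $Y=y_T$, where
$$
y_i=-6\ell(d-i)\quad(i\le d),\qquad y_{d+1}=\ell/2 .
$$
Then $\|Y\|_{\omega/2}\asymp1$.

The successive increments $c_i=\psi(y_i)-\psi(y_{i-1})$ are orthogonal. Their squared norms are $12\ell$ for $i\le d$ and $\ell$ for $i=d+1$. Also
$$
m=\sum_{i=1}^{d+1}\{\mathbb 1(T\ge i)-P(T\ge i)\}c_i .
$$
Thus $\|m\|^2\asymp\ell$ on $\{T\ne d\}$ and $\|m\|^2\lesssim\ell p^2$ on $\{T=d\}$. This gives $M\asymp1$.

In the basis of normalized increments,
$$
\Sigma=\begin{pmatrix}A&h\\h^\top&e\end{pmatrix},\qquad A_{ij}=12\ell\{p\min(i,j)-ijp^2\},\quad h_i=\sqrt{12}\,\ell ip^2,\quad e=\ell p(1-p).
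$$
The inverse of the matrix $(\min(i,j))$ is tridiagonal with norm at most $4$. So, for small $p$, every eigenvalue of $A$ is at least $2\ell p$. At a unit vector $(x,z)$, the quadratic form of $\Sigma$ is then at least
$$
e+\ell p|x|^2-2|h||x|\ \ge\ e-\frac{|h|^2}{\ell p}.
$$
Subtracting the smallest eigenvalue from the trace yields $\sum_{j\le d}\mu_j\le\mathrm{tr}A+O(\ell p^3)$.

Let $Z_p$ span the centered functions of $T_0=\min(T,d)$, scaled to give equality in (3). Then
$$
\sum_{j\le d}\gamma_j=E\|E(m\mid T_0)\|^2\ge\mathrm{tr}A .
$$
Since $\mu_1\lesssim1$, we get $R(Z_p)\lesssim\ell p^3$. On the other hand,
$$
\Delta(Z_p)=\ell\,E\,\mathrm{var}\{\mathbb 1(T=d+1)\mid T_0\}=\ell p\,\frac{1-(d+1)p}{1-dp}\asymp\ell p .
$$
The ratio of the two exponents is $(1-2/\omega)/(3-2/\omega)=\theta$.

For Gaussian $X$, define $T_0$ from the first principal component score. On $\{T_0=d\}$, decide between $T=d$ and $T=d+1$ using score $r+1$. The conditional mean of $m$ given the first $r$ scores is then a function of $T_0$. Lemma 1, applied with those scores as the predictor, shows that $Z_p$ is a minimizer among functions of them. ∎

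### A.9 Proof of Corollary 2

Condition on the training sample. Up to a term that does not depend on $F$, the population loss of $F$ is
$$
E\int_0^1\{F(y\mid Z)-P(Y\le y\mid X)\}^2dy .
$$
A monotone family on $[0,1]$ extends to all real indices by setting $F(y\mid z)=\inf_{z'\le z}F(y\mid z')$, with the empty infimum equal to one. The infimum of the displayed loss over the fitted class is therefore at most $\Delta^\uparrow(Z)/2$. By Theorem 3 with $M^2\le2$, this is at most $CR^{1/3}$.

For fixed $y$, both $F(y\mid\cdot)$ and its square are mixtures of indicators of half-lines, allowing the empty set and the whole line. Expand the square in the loss. The empirical and population losses then differ, uniformly in $F$, by at most four times the largest empirical deviation over the sets $\{Z\in I,\ Y\le y\}$, where $I$ is such a half-line. These sets form a fixed Vapnik–Chervonenkis class, so the expected deviation is $O(n^{-1/2})$.

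The loss of $\widehat F$ exceeds the infimum by at most twice the uniform difference. Averaging over the training sample and applying Jensen's inequality to $R^{1/3}$ completes the proof. ∎
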